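# A Sharp Threshold for Singling Out under Targeted Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted differential privacy (TDP) protects a record only against changes of size at most $B$, so that released data can still decide who receives a benefit. Kohli and Blumenstock found that one TDP algorithm resisted one singling-out attack. We ask for which $B$ the definition itself prevents singling out. For $n$ records with $d\asymp\ln n$ features, we find the exact threshold. Above it, every TDP algorithm, on every population, lets an adversary single out by name only a vanishing fraction of individuals. Below it, some algorithm exposes almost everyone in some population. When $\delta\le 1/n$, the threshold is $\epsilon/\ln n$ for $d\ge\ln n$ and $e\,\epsilon\,n^{-1/d}/d$ for $d\le \ln n$. For larger $\delta$ it is given by a differential equation, which arises from a branching form of group privacy. For records uniform on the sphere, we find a second, smaller threshold and the least exclusion error attainable at each radius.

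## Introduction

Governments and lenders increasingly use phone records to decide who qualifies for aid or credit. These decisions concern named individuals, so the data must retain information about each person. Differential privacy is designed to remove such information.

Kohli and Blumenstock [1] proposed requiring $(\epsilon,\delta)$-indistinguishability only between records at distance at most $B$. Using data from an anti-poverty program in Togo and a lender in Nigeria, they reported that a small $B$ preserves most of a program's effectiveness while greatly reducing the success of a singling-out attack. As they note, such an audit can expose a risk but cannot rule one out. A regulator who is told only that a release satisfies $(B,\epsilon,\delta)$-TDP therefore faces an unanswered question: how large must $B$ be for this statement alone to prevent singling out?

This paper makes three contributions. First, we determine the critical radius for arbitrary populations, with its exact constant and its full dependence on $\delta$. Second, we determine the critical radius when records are uniform on the sphere. Third, we compute the best targeting accuracy for that population at every radius, which gives the cost of each guarantee in exclusion errors. All three results cover algorithms that process the rows jointly and produce arbitrary output.

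## A threshold for provable protection against singling out

We give the adversary the release and ask for one description per person. Person $i$ is singled out if the $i$th description fits their record and nobody else's. Descriptions are attached to names because a targeting release must allow benefits to be paid to particular people.

The usual way to bound such an attack is to move a record to a reference point in steps of length $B$. Each step multiplies probabilities by $e^\epsilon$ and adds $\delta$, and later steps amplify the added terms. We observe that many records can share the same steps and pay $\delta$ only once between them. Sharing makes each record's path longer, so the paths form a tree whose shape must be optimized. The best shape solves a differential equation.

The same equation also specifies the most revealing TDP algorithm (Algorithm 1). The guarantee and the attack therefore meet at a single radius $B_{\rm all}$ (Theorem 1 in *Methods*).

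Algorithm 1 exploits a population concentrated on known points. If records are instead uniform on the sphere, protection continues down to the smaller radius

$$B_{\rm unif}=\frac{\epsilon}{d\sqrt{(n^{2/d}-1)(1-\delta^{2/d})}},$$

and fails below it (Theorem 2).

## Evaluation of the tradeoff between protection and exclusion errors

### The programs in Togo and Nigeria

The table evaluates our limiting formulas at the parameters of [1]. With so few features, the values indicate scale and are not finite-sample guarantees.

| Program | $n$ | $d$ | $\epsilon$ | $1/\delta$ | $B$ used | $B_{\rm unif}$ | $B_{\rm all}$ |
|---|---|---|---|---|---|---|---|
| Togo | 4,201 | 10 | 4 | 4,202 | 0.25 | 0.21 | 0.48 |
| Nigeria | 20,788 | 15 | 3 | 3,466 | 0.10 | 0.15 | 0.30–0.33 |

Both chosen radii lie below $B_{\rm all}$. This is consistent with the audits in [1], since a particular algorithm can protect more than its parameters promise.

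### The cost of protection

For the uniform population and a linear eligibility rule unknown to the data holder, the best TDP release is as useful as seeing each record turned through a certain angle $\phi^*$ (Theorem 3). If half the population is eligible, a fraction $\phi^*/\pi$ of the eligible are excluded. At Togo's values of $n$, $d$ and $\delta$, the limiting formula gives 14% at $B_{\rm unif}$ and 26% at $B_{\rm all}$. Neither figure depends on $\epsilon$.

## Discussion

In our regime, $B$ and $\epsilon$ affect singling out only through $\epsilon/B$. A data holder who wants a guarantee without modeling the population should compare this ratio with Theorem 1. A smaller radius can be justified only by further knowledge of the population or the algorithm.

The results have limits. They are asymptotic, they assume independent records, and they ignore running time. They also concern singling out by name. Cohen and Nissim [2] allow an adversary to isolate a record without saying whose it is, and we do not determine the threshold for that version.

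## Methods

This section gives the definitions, theorems and algorithm. Proofs are in the *Supplemental Information*.

### Singling out under targeted differential privacy

**Preliminaries.** Let $\mathbb L$ be the Euclidean unit ball of $\mathbb R^d$, and let $\sigma$ be the uniform probability measure on its boundary sphere.

**Definition 1** [1]. A randomized algorithm $A$ on $\mathbb L^n$ is *$(B,\epsilon,\delta)$-TDP* if
$$\mathbb P(A(X)\in E)\le e^\epsilon\,\mathbb P(A(X')\in E)+\delta$$
for all events $E$ whenever $X$ and $X'$ differ in a single row, by at most $B$ in Euclidean norm.

**Definition 2.** Let $X_1,\dots,X_n$ be independent draws from a distribution $\pi$ on $\mathbb L$, called the *population*. An adversary sees $A(X)$ and outputs sets $S_1,\dots,S_n\subseteq\mathbb L$. Individual $i$ is *singled out* if $\{j:X_j\in S_i\}=\{i\}$. Let $\operatorname{Risk}(\pi)$ be the supremum, over TDP algorithms and adversaries, of the expected fraction singled out.

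Membership in these sets is assumed jointly measurable in the record and the output. Any coins used by the recipient are treated as part of the output.

Throughout, $\epsilon>0$ is fixed, $d\to\infty$, and
$$\frac{\ln n}{d}\to\alpha\in(0,\infty),\qquad \frac{\ln(1/\delta)}{d}\to\gamma\in(0,\infty],\qquad \frac{\epsilon}{Bd}\to\beta\in(0,\infty).$$
Larger $\beta$ means weaker privacy. The case $\gamma=\infty$ includes $\delta=0$.

**Related guarantees.** Differential privacy limits singling out [2] and reconstruction [3]; see [4] for a unified treatment. Transferring such bounds to TDP by comparing each record with the origin gives protection for $\beta<\min(\alpha,\gamma)$. Theorem 1 shows that this is tight when $\alpha\le\min(1,\gamma)$, and strictly improves it in every other case.

Margaryan and Gupta [5] study the same definition under the name Ball-DP, and certify priors supported in one ball of radius $B$. Cairney-Leeming, Bombari and Mondelli [6] find the order of magnitude of a reconstruction transition under concentrated differential privacy. For $\delta=0$, packing and covering arguments are known to control accuracy and leakage [7, 8, 9].

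Our uniform-population results use the $\ell_2$ mechanism [7], whose approximate privacy Joseph, Kulesza and Yu [10] compute numerically using spherical caps. Wei, Bienstock and Polychroniadou [11] show that Gaussian noise is asymptotically optimal among additive mechanisms at fixed small $\delta$. Our lower bounds allow all mechanisms and let $\delta$ decay with $d$.

Several other ideas are borrowed. The nested coverings follow successive refinement [12]. Algorithm 1 combines exponential weights [13] with an option to abstain, as in propose-test-release [14]. Proposition 3 is an approximate max-information bound [15], proved through the expansion of small sets, as in lower bounds for locality-sensitive hashing [16].

**Conditions for protecting every population.** For $b>0$, put $a=\gamma/b$ and define $g_b(s)=bs$ on $[0,a]$. If $a<\infty$, continue $g_b$ by solving
$$g_b'(s)=\frac{b}{\sqrt{1-r(s)^2/s^2}},\qquad r(s)=e^{\,g_b(s)-\gamma-\alpha},\tag{1}$$
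on the maximal interval $[a,a^*)$ where $r(s)<s$. Since $g_b'\ge b$, the endpoint $a^*$ is finite, and $g_b$ extends continuously to it with $r(a^*)=a^*$. If already $r(a)\ge a$, put $a^*=a$. Set $g_b=\infty$ beyond $a^*$, and define
$$\beta_{\rm all}=\sup\{b>0:\ g_b(s)<\alpha+\ln s\ \text{ for some } s\in(0,1]\}.$$

Informally, $d\,g_b(s)$ is the privacy loss spent in reaching a record from distance $s$. At that distance, records in a common ball of radius $r(s)$ share one path.

**Theorem 1.** *If $\beta<\beta_{\rm all}$, then $\sup_\pi\operatorname{Risk}(\pi)\to0$. If $\beta>\beta_{\rm all}$, there are populations $\pi$ on the unit sphere with $\operatorname{Risk}(\pi)\to1$, and a row-by-row algorithm attains this limit.*

The critical radius is thus $B_{\rm all}=\epsilon/(d\beta_{\rm all})$.

**Example 1.** Suppose $\delta\le1/n$, as in the Togolese study. Then Proposition 1 below gives $\beta_{\rm all}=\alpha$ for $\alpha\le1$ and $\beta_{\rm all}=e^{\alpha-1}$ for $\alpha\ge1$. These are the two formulas in the abstract. Making $\delta$ still smaller does not change the threshold.

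**Conditions for protecting the uniform population.** Put
$$\beta_{\rm unif}=\sqrt{(e^{2\alpha}-1)(1-e^{-2\gamma})},\qquad \phi^*=\arctan\frac{\sqrt{1-e^{-2\gamma}}}{\beta}.$$

**Theorem 2.** *$\operatorname{Risk}(\sigma)\to0$ if $\beta<\beta_{\rm unif}$, and $\operatorname{Risk}(\sigma)\to1$ if $\beta>\beta_{\rm unif}$.*

**Optimal exclusion error.** Fix $q\in(0,1)$. Let the population be $\sigma$, and let $\xi\sim\sigma$ be independent of the data and the release. Individual $i$ is *eligible* if $\langle\xi,X_i\rangle>\tau$, where $\tau$ makes this probability $q$. An official sees $\xi$ and $A(X)$, and selects at most $qn$ people in expectation. The *exclusion error* is the expected number of eligible people not selected, divided by $n$.

**Theorem 3.** *The infimum of the exclusion error over TDP algorithms and selection rules tends to $\mathbb P(Z>z_q,\ Z'\le z_q)$. Here $Z,Z'$ are jointly normal standard variables with correlation $\cos\phi^*$, and $\mathbb P(Z>z_q)=q$.*

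### A maximally revealing algorithm

**Algorithm 1.**

*Input:* a record $x\in\mathbb L$, a public finite set $\mathcal C\subset\mathbb L$, and parameters $b>0$, $\lambda>1$, $\bar a\in(0,\infty]$.

1. Let $\psi(s)=\big(1+d^{-1}e^{\lambda d\,g_b(s)}\big)^{-1}$ for $s\le\bar a$, and $\psi(s)=0$ for $s>\bar a$.
2. Assign probability $p_z(x)=\psi(\|x-z\|)$ to each $z\in\mathcal C$, and the remaining probability $p_\perp(x)$ to a symbol $\perp$.
3. Return one draw from this distribution.

Supplementary Note 2 chooses the parameters so that this is a probability distribution and the algorithm is TDP.

# Supplemental Information

## 1. Supplementary Note: Reduction to a Single Row

### 1.1 Tools

Write $\kappa=\epsilon/B=(\beta+o(1))d$. A *one-row algorithm* is a $(B,\epsilon,\delta)$-TDP algorithm $M$ whose input is a single record. We use three published results.

**Switch lemma** [1, Lemma 4]. With $j=\lceil\|x-x'\|/B\rceil$,
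$$\mathbb P(M(x)\in E)\le e^{j\epsilon}\,\mathbb P(M(x')\in E)+\frac{e^{j\epsilon}-1}{e^\epsilon-1}\,\delta.$$
Integrating over level sets gives, for every function $F$ with values in $[0,w]$,
$$\mathbb E F(M(x))\le C_\epsilon\,e^{\kappa\|x-x'\|}\big(\mathbb E F(M(x'))+w\delta\big),\tag{2}$$
where $C_\epsilon\ge1$ depends only on $\epsilon$.

**Covering** [17]. For fixed $0<r\le R$, a ball of radius $R$ in $\mathbb R^d$ can be covered by $(R/r)^de^{o(d)}$ balls of radius $r$.

**Rearrangement** [18]. If $K$ is bounded and nondecreasing, then $\int_C\int_DK(\langle x,y\rangle)\,d\sigma(x)\,d\sigma(y)$ does not decrease when $C$ and $D$ are replaced by concentric spherical caps of the same measures.

Let $v(\phi)$ be the measure of a cap of angular radius $\phi\le\pi/2$. It is proportional to $\int_0^\phi\sin^{d-2}\theta\,d\theta$, so $v(\phi)=e^{o(d)}\sin^d\phi$ for fixed $\phi$. Multiplying the integrand by $\cos\theta/\cos\phi\ge1$ gives
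$$(\ln v)'(\phi)\ge(d-1)\cot\phi.\tag{3}$$
Integrating (3) up to $\pi/2$ gives $v(\phi)\le\sin^{d-1}\phi$.

### 1.2 From datasets to rows

Let $\operatorname{Loc}_\pi(w)$ be the supremum of $\mathbb P\big(X\in S(M(X))\big)$, where $X\sim\pi$ is one record, $M$ is a one-row algorithm, and the sets $S(y)$ satisfy $\pi(S(y))\le w$ for every output $y$.

Definition 2 does not restrict $\pi(S_i)$, and an algorithm that sees all rows can help a large set avoid the other records. The next lemma shows that this gives the adversary little advantage.

**Lemma 1.** *For $w\in(0,1)$ and every integer $K\ge1$,*
$$(1-nw)\operatorname{Loc}_\pi(w)\le\operatorname{Risk}(\pi)\le\frac2K+\operatorname{Loc}_\pi(K^2/n).$$

*Proof.* For the first inequality, apply $M$ independently to each row and let $S_i=S(M(X_i))$. This algorithm is TDP. Given $X_i$ and $S_i$, another row falls in $S_i$ with probability at most $nw$.

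For the second, let $I$ be the set of individuals singled out. For each $j$, define
$$J_j=\{i\ne j:\ X_h\notin S_i\text{ for all }h\notin\{i,j\}\},$$
$$c_j(x)=\#\{i\in J_j:x\in S_i\},\qquad T_j=\{x\in S_j:c_j(x)<K\}.$$

The sum $\sum_jc_j(X_j)$ counts pairs $(i,j)$ such that $j$ is the only index other than $i$ whose row lies in $S_i$. It is at most $n$. Hence at most $n/K$ members $j$ of $I$ have $X_j\notin T_j$.

Since $I\setminus\{j\}\subseteq J_j$, every point lies in at most $K$ of the sets $T_j$ with $j\in I$. Thus $\sum_{j\in I}\pi(T_j)\le K$, and at most $n/K$ members of $I$ have $\pi(T_j)>K^2/n$. It follows that
$$|I|\le 2n/K+\#\{j:\ X_j\in T_j,\ \pi(T_j)\le K^2/n\}.$$

The set $T_j$ is determined by the release and the other rows $X_{-j}$. The randomized map $X_j\mapsto(A(X),X_{-j})$ is a one-row algorithm. Replacing $T_j$ by the empty set when its measure exceeds $K^2/n$ shows that each $j$ is counted with probability at most $\operatorname{Loc}_\pi(K^2/n)$. ∎

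Taking $K=d$, protection follows whenever $\operatorname{Loc}_\pi(d^2/n)\to0$.

## 2. Supplementary Note: Arbitrary Populations

### 2.1 Explicit values of the threshold

**Proposition 1.** *Let $\mu=\min(\alpha,1)$ and $\nu=\min(\alpha,1,\gamma)$. Then*
$$\nu e^{\alpha-\nu}\le\beta_{\rm all}\le\mu e^{\alpha-\mu}.$$
*The first inequality is strict if $\gamma<\min(\alpha,0.9)$.*

*Proof.* Since $g_b(s)\ge bs$, we have $\beta_{\rm all}\le\max_{0<s\le1}(\alpha+\ln s)/s=\mu e^{\alpha-\mu}$. If $b<\nu e^{\alpha-\nu}$ and $s=e^{\nu-\alpha}$, then $bs<\nu\le\gamma$, so $g_b(s)=bs<\alpha+\ln s$. This gives the lower bound.

For strictness, take $b=\gamma e^{\alpha-\gamma}$. Then $a=e^{\gamma-\alpha}<1$ and $g_b(a)=\alpha+\ln a$. The right derivative of $g_b$ at $a$ is $b/\sqrt{1-e^{-2\gamma}}$. This is less than $b/\gamma=1/a$, because $1-e^{-2\gamma}>\gamma^2$ on $(0,0.9]$. So $g_b(s)<\alpha+\ln s$ for some $s\in(a,1)$. By continuous dependence on $b$, the inequality persists for slightly larger $b$. ∎

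The lower bound is what a single covering gives (the case $J=0$ below). Strictness shows that branching is needed to reach the threshold.

### 2.2 A branching switch lemma

We first measure how far a reference point must move to approach a whole group of records.

**Lemma 2.** *Let $r\le s'\le s$. Suppose $T\subseteq\mathbb L$ lies within distance $s$ of $x\in\mathbb L$ and is contained in a ball of radius $r$. Then $T$ lies within distance $s'$ of some $x'\in\mathbb L$ with*
$$\|x-x'\|\le\sqrt{s^2-r^2}-\sqrt{s'^2-r^2}.$$

*Proof.* Let $c$ be the center of the ball. After projecting onto $\mathbb L$, we may assume $c\in\mathbb L$. Put $h=\sqrt{s^2-r^2}$, $t=h-\sqrt{s'^2-r^2}$ and $D=\|c-x\|$.

If $D\le t$, take $x'=c$. Otherwise take $x'=(1-\theta)x+\theta c$ with $\theta=t/D$. For $z\in T$,
$$\begin{aligned}\|z-x'\|^2&=(1-\theta)\|z-x\|^2+\theta\|z-c\|^2-\theta(1-\theta)D^2\\&\le s^2-t\,(h^2/D+D)+t^2\\&\le s^2-2th+t^2=s'^2.\qquad\blacksquare\end{aligned}$$

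**Proposition 2.** *Fix $J\ge0$ and numbers $1\ge s_0>\dots>s_J>0$ and $s_0=r_0\ge\dots\ge r_J>0$ with $r_j\le s_j$. Put*
$$t_j=\sqrt{s_{j-1}^2-r_j^2}-\sqrt{s_j^2-r_j^2},\qquad \ell_j=s_J+\sum_{i=j+1}^Jt_i.$$
*Then, uniformly in $\pi$ and $w$,*
$$\operatorname{Loc}_\pi(w)\le e^{o(d)}\Big(e^{\kappa\ell_0}s_0^{-d}w+\sum_{j=1}^Je^{\kappa\ell_{j-1}}r_j^{-d}w\delta+e^{\kappa s_J}\delta\Big).\tag{4}$$

*Proof.* Repeated covering gives successively finer measurable partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\mathbb L$. Each cell of $\mathcal P_j$ lies in a ball of radius $r_j$, and $|\mathcal P_j|\le r_j^{-d}e^{o(d)}$.

Assign to each $T\in\mathcal P_j$ a point $x_T\in\mathbb L$ within distance $s_j$ of all of $T$. For $j=0$, use the center of its ball, projected onto $\mathbb L$. For $j\ge1$, Lemma 2 supplies such a point within distance $t_j$ of the point assigned to the parent cell.

Fix $M$ and $S$ as in the definition of $\operatorname{Loc}_\pi(w)$, and put
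$$Q_j=\sum_{T\in\mathcal P_j}\mathbb E\,\pi\big(T\cap S(M(x_T))\big).$$
Then $Q_0\le|\mathcal P_0|w$. The function $y\mapsto\pi(T\cap S(y))$ takes values in $[0,w]$. Apply (2) to it, comparing $x_T$ with its parent's point, and sum over $T$. Since the children partition their parent,
$$Q_j\le C_\epsilon e^{\kappa t_j}\big(Q_{j-1}+|\mathcal P_j|\,w\delta\big).$$

Finally, for $z\in T\in\mathcal P_J$, apply (2) to $y\mapsto\mathbf 1\{z\in S(y)\}$, comparing $z$ with $x_T$. Integrating against $\pi$ gives
$$\mathbb P\big(X\in S(M(X))\big)\le C_\epsilon e^{\kappa s_J}(Q_J+\delta).$$
Unrolling the recursion proves (4). ∎

**Proof of Theorem 1 for $\beta<\beta_{\rm all}$.** Choose $b>\beta$ and $s_0\le1$ such that $g=g_b$ satisfies $g(s_0)<\alpha+\ln s_0$. Let $w=d^2/n=e^{-\alpha d+o(d)}$.

If $s_0\le a$, take $J=0$. The two terms of (4) have exponential rates $\beta s_0-\ln s_0-\alpha$ and $\beta s_0-\gamma$. Both are negative.

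Otherwise $a<s_0<a^*$, because $g(s_0)$ is finite and $r(s_0)<s_0$. Divide $[a,s_0]$ by points $s_0>\dots>s_J=a$, and put $r_j=r(s_j)$ for $j\ge1$. Since $r$ is increasing, (1) gives
$$t_j=\int_{s_j}^{s_{j-1}}\frac{ds}{\sqrt{1-r_j^2/s^2}}\le\frac{g(s_{j-1})-g(s_j)}b.$$
Hence $\ell_j\le g(s_j)/b$. Using $\ln r_j=g(s_j)-\gamma-\alpha$, the three kinds of terms in (4) have rates at most
$$\frac\beta b\,g(s_0)-\ln s_0-\alpha,\qquad \frac\beta b\,g(s_{j-1})-g(s_j),\qquad \Big(\frac\beta b-1\Big)\gamma.$$
The first and last are negative. The middle ones are negative for a sufficiently fine fixed division, because $g$ is uniformly continuous and at least $\gamma$ on $[a,s_0]$. Lemma 1 completes the proof. ∎

### 2.3 Analysis of Algorithm 1

For $s>0$, put $c(s)=\max\{0,\ \alpha+\ln\min(s,1)\}$.

**Lemma 3.** *For large $d$ there is a set $\mathcal C$ of $N=dn$ unit vectors, with pairwise distances greater than $e^{-\alpha}/2$, such that every ball of radius $s$ contains at most $e^{d\,c(s)+o(d)}$ of them. The error term is uniform over balls.*

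*Proof.* Draw $2N$ independent points from $\sigma$. A ball of radius $s<1$ meets the sphere in a cap of angular radius at most $\arcsin s$. So every ball of radius $s\le1$ has measure at most $s^{d-1}$.

By the Chernoff bound, such a ball contains more than $d^2\max(1,2Ns^{d-1})$ of the points with probability at most $2^{-d^2}$. Take a union bound over radii in $\{1/d,2/d,\dots,1\}$ and centers in a $1/d$-net of $\mathbb L$ of size at most $(3d)^d$.

For any other ball, project its center onto $\mathbb L$ and enlarge its radius by at most $2/d$, using the trivial bound $2N$ if the radius exceeds 1. Since $c$ is uniformly continuous, the counting bound holds for all balls with probability $1-o(1)$.

The expected number of points with another point within distance $e^{-\alpha}/2$ is at most $(2N)^2(e^{-\alpha}/2)^{d-1}=o(N)$. With probability $1-o(1)$, we can delete these points and keep $N$ of the rest. ∎

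**Proof of Theorem 1 for $\beta>\beta_{\rm all}$.** Choose $b\in(\beta_{\rm all},\beta)$ and $\lambda\in(1,\beta/b)$, and put $g=g_b$. The definition of $\beta_{\rm all}$ and the monotonicity of $g$ give
$$g(s)\ge c(s)\quad\text{for all }s>0.\tag{5}$$
Also
$$\lambda b\,dB\to\epsilon\lambda b/\beta<\epsilon.\tag{6}$$

If $\gamma=\infty$, let $\bar a=\infty$. Otherwise choose $\bar a$ so that
$$\ln\big(\bar a/r(\bar a)\big)<(\lambda-1)\gamma.\tag{7}$$
Specifically, take $\bar a=a$ if $a^*=a$, and take $\bar a\in(a,a^*)$ close to $a^*$ if not. In every case $g$ is Lipschitz on $[0,\bar a]$.

Run Algorithm 1 with the set of Lemma 3. Directly from its definition,
$$\psi(s)\le d\,e^{-\lambda d\,g(s)},\qquad 1-\psi(s)\ge\frac1{d+1}.$$
Between two points $s,s'\le\bar a$, both $\ln\psi$ and $\ln(1-\psi)$ change by at most $\lambda d\,|g(s)-g(s')|$.

Fix distinct inputs $x,x'$ with $\|x-x'\|\le B$. All estimates below are uniform in these inputs.

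*Step 1: the output $\perp$.* Let $\eta=\min(e^{-\alpha},a)/4$. For any input, divide the points of $\mathcal C$ at distance at least $\eta/2$ into shells of width $1/d$. By Lemma 3 and (5), their total probability is at most
$$e^{-(\lambda-1)g(\eta/2)d+o(d)},$$
which is exponentially small.

If no point of $\mathcal C$ is within $\eta/2$ of either input, then $p_\perp=1-o(1)$ at both. Otherwise, for large $d$, one point $z$ is within $\eta$ of both inputs and all other points are farther than $\eta$ from both. Then $p_\perp=(1-o(1))(1-p_z)$ at both inputs.

Since $g(s)=bs$ on $[0,\eta]$, (6) gives $0<p_\perp(x)\le e^\epsilon p_\perp(x')$ in either case. In particular, the algorithm is well defined.

*Step 2: the other outputs.* Call $z\in\mathcal C$ *bad* if $p_z(x)>e^\epsilon p_z(x')$. It remains to show that the bad points have total probability at most $\delta$ on input $x$.

Write $s=\|z-x\|$ and $s'=\|z-x'\|$. A bad point has $s<s'\le s+B$ and $s\le\bar a$. By (6), it also has $s'>a$. So there are no bad points when $\gamma=\infty$. For finite $\gamma$ there are two cases.

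⋆ *Case 1: $s'>\bar a$.* Then $\bar a-B<s\le\bar a$, and these points have total probability at most
$$\exp\big(d\,[c(\bar a)-\lambda g(\bar a)]+o(d)\big).$$
By (7) and $g(\bar a)\ge\gamma$,
$$\alpha+\ln\bar a=g(\bar a)-\gamma+\ln\frac{\bar a}{r(\bar a)}<\lambda g(\bar a)-\gamma.$$
The right side is positive, so $c(\bar a)-\lambda g(\bar a)<-\gamma$. The total is $o(\delta)$.

⋆ *Case 2: $a<s'\le\bar a$.* Let $t$ be the cosine of the angle between $z-x'$ and $x-x'$. Convexity of the norm gives $0<s'-s\le Bt$. The derivative $g'$ equals $b$ below $a$, and is continuous and at least $b$ on $[a,\bar a]$. Therefore
$$\epsilon<\lambda d\,\big(g(s')-g(s)\big)\le\lambda dB\,t\,\big(g'(s')+o(1)\big).$$
By (6), for large $d$ this forces $t\,g'(s')>b$. By (1), this means
$$t>\sqrt{1-r(s')^2/s'^2}.$$
Thus $z$ lies within distance $r(s')$ of the line through $x$ and $x'$.

Group these points by $s'$ and by their position along the line, each to precision $1/d$. There are $O(d^2)$ groups, and each lies in a ball of radius $r(s')+O(1/d)$. Since $r(s')\ge e^{-\alpha}$, Lemma 3 bounds the size of a group by
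$$e^{d(\alpha+\ln r(s'))+o(d)}=e^{d(g(s')-\gamma)+o(d)}.$$
Each member has probability at most $e^{-\lambda d\,g(s')+o(d)}$. As $g(s')\ge\gamma$, the total over all groups is at most $e^{-\lambda\gamma d+o(d)}=o(\delta)$.

Algorithm 1 is therefore TDP for large $d$.

*Step 3: the attack.* Let $\pi$ be uniform on $\mathcal C$. On input $z\in\mathcal C$, the algorithm returns $z$ with probability $d/(d+1)$, and $\pi(\{z\})=1/(dn)$. Lemma 1 gives $\operatorname{Risk}(\pi)\ge(d-1)/(d+1)\to1$. ∎

## 3. Supplementary Note: The Uniform Population

Put $\chi=\sqrt{1-e^{-2\gamma}}$, so that $\cot\phi^*=\beta/\chi$.

### 3.1 An upper bound on what any algorithm reveals

**Lemma 4.** *Fix $\phi_0\in(0,\phi^*)$. Let $X\sim\sigma$, and let $X'$ be uniform on the cap of angular radius $B$ around $X$. There are a constant $\zeta>0$ and numbers $\omega=\omega_d>0$ with $\delta/\omega\to0$ such that, for large $d$,*
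$$\mathbb P(X\in C,\ X'\notin D)\ge\omega\big(\sigma(C)-e^{-\epsilon-\zeta}\sigma(D)\big)$$
*whenever $C\subseteq D$ and $\sigma(D)\le v(\phi_0)$.*

*Proof.* The joint density of $(X,X')$ is a nondecreasing function of $\langle X,X'\rangle$. By rearrangement, we may assume that $C$ and $D$ are caps with a common center $u$ and radii $\theta_C\le\theta_D\le\phi_0$. Choose $t\in(0,\chi)$ with $t\cot\phi_0>\beta$, and put $h=t\sin B$.

Condition on $X$, at an angle $\theta\le\phi_0$ from $u$. Choose coordinates with
$$X=(1,0,\dots,0),\qquad u=(\cos\theta,-\sin\theta,0,\dots,0),\qquad X'=\big(\sqrt{1-\|z\|^2},\,z\big).$$
The vector $z$ lies in the $(d-1)$-dimensional ball of radius $\sin B$. Its density is proportional to $(1-\|z\|^2)^{-1/2}=1+o(1)$. Hence
$$\omega:=\mathbb P(z_1>h)=(1-t^2)^{d/2}e^{o(d)},$$
and $t<\chi$ gives $\delta/\omega\to0$.

When $z_1>h$, we have $\langle X',u\rangle\le\cos(\theta+\arcsin z_1)$, so the angle from $X'$ to $u$ exceeds $\theta+h$. Consequently, by (3),
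$$\begin{aligned}\mathbb P(X\in C,X'\notin D)&\ge\omega\big(v(\theta_C)-v((\theta_D-h)_+)\big)\\&\ge\omega\big(\sigma(C)-e^{-(d-1)h\cot\phi_0}\sigma(D)\big).\end{aligned}$$
Finally, $(d-1)h\cot\phi_0\to\epsilon\,t\cot\phi_0/\beta>\epsilon$. ∎

**Proposition 3.** *Fix $\phi\in(0,\phi^*)$. Let $X\sim\sigma$ and $Y=M(X)$, and let $\tilde X\sim\sigma$ be independent of both. Uniformly over one-row algorithms $M$ and events $E$,*
$$\mathbb P((X,Y)\in E)\le\frac{\mathbb P((\tilde X,Y)\in E)}{v(\phi)}+o(1).$$

*Proof.* We may assume that $M$ has finitely many outputs. Indeed, $E$ can be approximated under both laws by a finite union of measurable rectangles. Such a union depends on $Y$ only through a finite partition, and post-processing preserves TDP.

Let $p_y(x)=\mathbb P(M(x)=y)$, $\bar p_y=\int p_y\,d\sigma$ and $f_y=p_y/\bar p_y$, omitting outputs with $\bar p_y=0$. Define
$$H(u)=\sum_y\bar p_y\int(f_y-u)_+\,d\sigma=\sum_y\bar p_y\int_u^\infty\sigma(f_y>s)\,ds.$$
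Then $H\le1$, and for every $u>0$,
$$\mathbb P((X,Y)\in E)\le u\,\mathbb P((\tilde X,Y)\in E)+H(u).$$

Fix $\phi_0\in(\phi,\phi^*)$ and take $X'$ from Lemma 4. Since $\|X-X'\|\le B$, TDP gives
$$\delta\ge\sum_y\mathbb E\big(p_y(X)-e^\epsilon p_y(X')\big)_+=\sum_y\bar p_y\int_0^\infty\mathbb P\big(f_y(X)>s,\ f_y(X')\le e^{-\epsilon}s\big)\,ds.$$

Suppose $u\ge1/v(\phi_0)$ and $s\ge e^\epsilon u$. Markov's inequality gives $\sigma(f_y>e^{-\epsilon}s)\le v(\phi_0)$. So Lemma 4 applies with $C=\{f_y>s\}$ and $D=\{f_y>e^{-\epsilon}s\}$. Integrating over these $s$ yields
$$H(e^\epsilon u)\le e^{-\zeta}H(u)+\delta/\omega.$$
After $j=\lceil\sqrt d\,\rceil$ iterations,
$$H\big(e^{j\epsilon}/v(\phi_0)\big)\le e^{-j\zeta}+\frac{\delta}{\omega(1-e^{-\zeta})}\to0.$$
For large $d$ we have $e^{j\epsilon}/v(\phi_0)\le1/v(\phi)$, which proves the claim. ∎

### 3.2 A matching algorithm

**Proposition 4.** *Fix $\phi\in(\phi^*,\pi/2)$, and let $W\in\mathbb R^d$ have density proportional to $e^{-k\|w\|}$ with $k=d\cot\phi$. For large $d$, the algorithm $M(x)=x+W$ is TDP. For unit $x$, the angle between $x$ and $M(x)$ tends to $\phi$ in probability.*

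*Proof.* Write $W=RU$, where $U\sim\sigma$ and $kR$ is an independent $\operatorname{Gamma}(d,1)$ variable. Then $R\to\tan\phi$ and $\langle U,x\rangle\to0$ in probability, which gives the angle.

For a shift $z$ with $\|z\|\le B$, the log-likelihood ratio is $k(\|W+z\|-\|W\|)$. It suffices to show that this exceeds $\epsilon$ with probability at most $\delta$. Note that
$$kB\to\epsilon\cot\phi/\beta<\epsilon/\chi.$$
If $\gamma=\infty$, then $\chi=1$ and the triangle inequality suffices.

Otherwise choose $t\in(\chi,1)$ with $t\cot\phi<\beta$. We have
$$k(\|W+z\|-\|W\|)\le k\langle U,z\rangle+\frac{kB^2}{2R}.$$
Moreover,
$$\mathbb P(\langle U,z\rangle>tB)\le(1-t^2)^{(d-1)/2}=o(\delta),\qquad \mathbb P(R<d^{-1/2})\le\frac{(\sqrt d\cot\phi)^d}{d!}=o(\delta).$$
Outside these events, the log-likelihood ratio is at most $tkB+O(d^{-1/2})<\epsilon$. ∎

**Proof of Theorem 2.** The condition $\beta<\beta_{\rm unif}$ is equivalent to $\sin\phi^*>e^{-\alpha}$. In that case choose $\phi<\phi^*$ with $\sin\phi>e^{-\alpha}$. Proposition 3 gives
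$$\operatorname{Loc}_\sigma(d^2/n)\le\frac{d^2}{n\,v(\phi)}+o(1)\to0.$$

If $\beta>\beta_{\rm unif}$, choose $\phi^*<\phi<\phi'<\pi/2$ with $\sin\phi'<e^{-\alpha}$, and run the algorithm of Proposition 4. The cap of radius $\phi'$ around the direction of its output has measure $o(1/n)$ and contains the record with probability $1-o(1)$.

Lemma 1 completes both cases. ∎

### 3.3 Exclusion errors

**Proof of Theorem 3.** For $p\in[0,1]$, let $\Gamma_\phi(p)=\mathbb P(Z>z_q,Z'>z_p)$, where the correlation is $\cos\phi$. Its derivative is $\mathbb P(Z>z_q\mid Z'=z_p)$, so it is increasing and concave in $p$. We show that the largest expected fraction of people who are both eligible and selected tends to $\Gamma_{\phi^*}(q)$.

*Achievability.* Apply Proposition 4 to each row, obtaining outputs $Y_i$. Select $i$ when $\langle\xi,Y_i/\|Y_i\|\rangle>\tau$, which happens with probability exactly $q$. The pair
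$$\sqrt d\,\big(\langle\xi,X_i\rangle,\ \langle\xi,Y_i/\|Y_i\|\rangle\big)$$
converges in law to a standard normal pair with correlation $\cos\phi$. The expected fraction eligible and selected therefore tends to $\Gamma_\phi(q)$. Now let $\phi\downarrow\phi^*$.

*Optimality.* Fix $\phi<\phi^*$ and an index $i$. The release $Y$, viewed as a randomized function of $X_i$, is a one-row algorithm. Let $P_Y$ be its law, and take the minimum of the joint law of $(X_i,Y)$ and the measure $(\sigma\otimes P_Y)/v(\phi)$. By Proposition 3, this discards mass $o(1)$. The remaining measure has a density $f$ with respect to $\sigma\otimes P_Y$ that satisfies
$$0\le f\le1/v(\phi),\qquad\int f(x,y)\,d\sigma(x)\le1\quad\text{for almost every }y.$$

Let $G_y$ be the set of directions $\xi$ for which the official selects $i$ on seeing $y$, and put
$$m_y(x)=\sigma\{\xi\in G_y:\langle\xi,x\rangle>\tau\}.$$
By the constraints on $f$, the integral $\int f(x,y)\,m_y(x)\,d\sigma(x)$ is at most the average of $m_y$ over a set of measure $v(\phi)$ on which $m_y$ is largest. Apply rearrangement with $K(t)=\mathbf 1\{t>\tau\}$. This average does not decrease when that set and $G_y$ are replaced by concentric caps.

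A uniform point of a cap of radius $\phi$ lies at angle $\phi-o(1)$ from its center with probability $1-o(1)$. By the same normal limit, the rearranged average is $\Gamma_\phi(\sigma(G_y))+o(1)$. The error is uniform in $\sigma(G_y)$, since the functions involved are monotone and the limit is continuous on $[0,1]$.

The mean of $\sigma(G_y)$ over $y$ and $i$ is at most $q$. Jensen's inequality therefore bounds the expected fraction eligible and selected by $\Gamma_\phi(q)+o(1)$. Let $\phi\uparrow\phi^*$. The optimal exclusion error tends to $q-\Gamma_{\phi^*}(q)=\mathbb P(Z>z_q,Z'\le z_q)$. ∎
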